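\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Characterization of the Two-Point Distribution by Random Linear Forms under a Sharp Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=(A_j)$ be a square summable random sequence which has at least two nonzero terms with positive probability, and let $\eps_j$ be independent random signs. We show that, among symmetric distributions, the relation $\sum A_jX_j\eqd|\sum A_j\eps_j|\,X$ characterizes the two-point ones if $\p[\|A\|>x]=o(1/x)$, and that $O(1/x)$ is not enough. Symmetry need not be assumed if $A_j\ge0$ and $\E\|A\|^4<\infty$. If $A_j\ge0$ and $\|A\|$ has all moments, we prove uniqueness up to scale for every multiplier $W\ge0$ with $\E[W^2\mid A]=\|A\|^2$. This gives characterizations of the arcsine, uniform and semicircle distributions.
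\end{abstract}

\section{Characterization by a general linear form}\label{sec1}

Klebanov \cite[Theorems 1.1 and 1.2]{K19} (see also \cite{K21}) characterized the two-point distribution, among symmetric ones, by the property that the sum of $n\ge2$ independent copies of $X$ is distributed as $|\eps_1+\dots+\eps_n|\,X$.\footnote{We take the law of the multiplier from equations (1.4) and (1.5) of \cite{K19}. The list of its values in the statement there contains misprints.} Here and below the $\eps_j$ are independent and equal to $\pm1$ with probability $\frac12$ each. His tool was the method of intensively monotone operators \cite{KKM}. Feldman \cite[Theorem 4.2]{F} carried the case $n=2$ over to locally compact Abelian groups without nonzero compact subgroups. These results concern finite sums with equal coefficients and assume symmetry. We treat finite and infinite forms with unequal, random and dependent coefficients, under a tail condition which is shown to be sharp in Section \ref{sec2}. In Section \ref{sec3}, for non-negative coefficients with enough moments, we remove the symmetry assumption and allow other multipliers.

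Let $A=(A_1,A_2,\dots)$ be a random sequence of real numbers such that $\|A\|=(\sum A_j^2)^{1/2}<\infty$ almost surely (a.s.). \emph{Throughout the paper we suppose that, with positive probability, at least two of the $A_j$ are nonzero.} Let $W\ge0$ be a random variable with
\begin{equation}\label{W}
\E[W^2\mid A]=\|A\|^2,
\end{equation}
and let $X,X_1,X_2,\dots$ be independent, identically distributed and independent of $(A,W)$. We call $X$ a \emph{solution} if the series $L=\sum A_jX_j$ converges a.s.\ and
\begin{equation}\label{main}
\sum_j A_jX_j\ \eqd\ WX .
\end{equation}
The main example of \eqref{W}, with signs independent of $A$, is
\begin{equation}\label{Wsign}
W=\Bigl|\sum_j A_j\eps_j\Bigr|.
\end{equation}

\begin{thm}\label{th1}
Let $W$ be given by \eqref{Wsign}, and suppose that
\begin{equation}\label{tail}
x\,\p[\|A\|>x]\to0\quad\text{as }x\to\infty .
\end{equation}
A symmetric random variable $X$ is a solution of \eqref{main} if and only if $X\eqd c\,\eps_1$ for some $c\ge0$.
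\end{thm}

No moments of $X$ are assumed. Condition \eqref{tail} holds whenever $\E\|A\|<\infty$, and so for all non-random coefficients. The theorems of \cite{K19} quoted above are the case $A=(1,\dots,1,0,0,\dots)$.

We need some notation and three lemmas. For non-random $a\in\ell^2$ put
\[ L_a=\sum a_jX_j,\qquad S_a=\sum a_j\eps_j , \]
and call $a$ \emph{admissible} if the first series converges a.s. If $X$ is a solution, then $A$ is admissible a.s. We shall use the following fact.

\medskip\noindent
$(*)$ \emph{If $a$ is admissible and $X$, $L_a$ are integrable, then the partial sums converge to $L_a$ in $L^1$.}

\medskip\noindent
Indeed, the martingale $\E[L_a\mid X_1,\dots,X_N]$ converges to $L_a$ a.s.\ and in $L^1$. It differs from the $N$th partial sum by a constant, and this constant must tend to zero.

Let $f$ be the characteristic function of $X$ and $u=1-\operatorname{Re}f$. Then
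\begin{equation}\label{modf}
|f|^2=1-2u+|1-f|^2 ,
\end{equation}
so that $|1-f|^2\le2u$. With $G$ a standard normal variable and $0/0=0$, define for $t\ge0$
\[ h(t)=\E\min(1,t^2X^2),\qquad \kappa(t)=\sup_{|s|\le t}\frac{|1-f(s)|^2}{2u(s)}, \]
\[ \omega(t)=h(t)+\E\bigl[(1+G^2)\,\kappa(t|G|)\bigr]. \]
These functions are non-decreasing, and $h\le1$, $\kappa\le1$, $\omega\le3$. The letter $C$ denotes constants which may change from line to line. The first two lemmas hold for every $W$ satisfying \eqref{W}, and they do not use symmetry.

\begin{lem}\label{l1}
If $X$ is a solution, not a.s.\ zero, then for all $t>0$
\[ \E\min(1,t^4X^4)\le C\,\E\bigl[h(\|A\|t)\,\omega(\|A\|t)\bigr]. \]
\end{lem}

\begin{proof}
Put $H(t)=\E u(tG)=\E(1-e^{-t^2X^2/2})$. Then $h/3\le H\le h$, and $y\mapsto H(\sqrt y)$ is concave and subadditive.

Let $a\ne0$ have finitely many nonzero terms. Put $\alpha=\max|a_j|$, $\beta=(\|a\|^2-\alpha^2)^{1/2}$ and
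\[ U=\sum_ju(a_jtG),\qquad v=H(\alpha t)+H(\beta t),\qquad \xi=\frac{vU}{\E U}. \]
By subadditivity $v\le\E U$, so $0\le\xi\le U$. Also $\E\xi=v\le2h(\|a\|t)$. The inequality $1-\cos(gy)\le6(1+g^2)(1-e^{-y^2/2})$ gives $U\le6(1+G^2)\E U$, and hence $\xi\le6(1+G^2)v$. With $k=\kappa(\|a\|t|G|)$, we get from \eqref{modf}
\[ \Bigl|\prod_jf(a_jtG)\Bigr|\le e^{-(1-k)U}\le e^{-(1-k)\xi}\le1-\xi+k\xi+\xi^2/2 . \]
Since $\E\prod f(a_jtG)=\E e^{-t^2L_a^2/2}$, it follows that
\[ \E(1-e^{-t^2L_a^2/2})\ge v-C\,h(\|a\|t)\,\omega(\|a\|t) \]
with an absolute constant $C$. By passing to the limit, this holds for all admissible $a$. Moreover,
\begin{align*}
v-H(\|a\|t)&=\E\bigl[(1-e^{-\alpha^2t^2X^2/2})(1-e^{-\beta^2t^2X^2/2})\bigr]\\
&\ge\tfrac19\min(1,\alpha^2)\min(1,\beta^2)\,\E\min(1,t^4X^4).
\end{align*}
Now integrate with respect to the law of $A$, under which $\alpha\beta>0$ with positive probability. By \eqref{main}, \eqref{W} and Jensen's inequality,
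\[ \E(1-e^{-t^2L^2/2})=\E H(Wt)\le\E H(\|A\|t), \]
and the lemma follows.
\end{proof}

\begin{lem}\label{l2}
If $X$ is a solution and $\E\|A\|^p<\infty$ for some $p\in(0,2)$, then $\E|X|^{p'}<\infty$ for all $p'\in(0,p)$.
\end{lem}

\begin{proof}
We may suppose that $\E X^2=\infty$. Then $u(s)/s^2\to\infty$ as $s\to0$, by Fatou's lemma. For every $K>0$, the Cauchy--Schwarz inequality gives
\[ |1-f(s)|\le K|s|+\bigl(2u(s)\,\p[|X|>K]\bigr)^{1/2}. \]
Hence $\kappa(0+)=0$ and $\omega(0+)=0$. So for each $\eta>0$ there is $C_\eta$ such that $h(t)\omega(t)\le\eta h(t)+C_\eta t^p$ for all $t$.

For $\tau>0$ let $M_\tau=\sup_th(t)/\max(t,\tau)^p$, which is finite. Lemma \ref{l1} yields
\[ \p[|X|>1/t]\le C(\eta M_\tau+C_\eta)\max(t,\tau)^p, \]
where $C$ includes the factor $\E\max(1,\|A\|)^p$ and does not depend on $\eta$ or $\tau$. As $h(t)=\int_0^12y\,\p[|X|>y/t]\,dy$, we obtain
\[ M_\tau\le\frac{2C}{2-p}\,(\eta M_\tau+C_\eta). \]
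For small $\eta$ this bounds $M_\tau$ uniformly in $\tau$. Thus $\p[|X|>1/t]\le h(t)\le Ct^p$.
\end{proof}

For the rest of this section $X$ is symmetric and $R=|X|$. Only the laws of the two sides of \eqref{main} matter, so we may write $X_j=\eps_jR_j$, with copies $R_j$ of $R$ and with all these factors independent. For $\rho>0$ and admissible $a$ put
\[ \phi(x)=\phi_\rho(x)=\min(|x|,\rho),\qquad D_\rho(a)=\E\phi(L_a)-\E\phi(RS_a). \]
Jensen's inequality suggests that $D_\rho(a)$ is almost non-negative for large $\rho$. The next lemma gives a bound which is uniform in $a$ and does not require $\E R<\infty$.

\begin{lem}\label{l3}
Let $\E R^{0.99}<\infty$ and $\delta=0.08$. There is a constant $C$, depending only on the law of $R$, such that for all admissible $a$ and all $\rho>0$
\[ D_\rho(a)\ge-C\min\bigl(\rho,\ \|a\|^{1+\delta}\rho^{-\delta}\bigr). \]
\end{lem}

\begin{proof}
By homogeneity we may take $\|a\|=1$. Since $D_\rho\ge-\rho$, it suffices to consider $\rho\ge\rho_0$, where $\rho_0$ depends only on the law of $R$. Put
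\[ K=\rho^{0.4},\qquad Q=\rho^{0.3},\qquad M=\rho^{0.1},\qquad q=\p[R>K], \]
\[ I=\E\phi(RS_a),\qquad I_1=\E[\phi(RS_a);R>K]. \]
Then $q\le C\rho^{-0.396}\le\frac12$. As $\E|S_a|\le1$, concavity gives $I_1\le I\le\E\phi(R)\le C\rho^{0.01}$. We may assume that $\E\phi(L_a)<I$, since otherwise there is nothing to prove.

Write $L_a=Y+Z$, where $Y=\sum a_jX_j\ind\{R_j\le K\}$. This series converges a.s.\ and in $L^2$. We have $\E Y^2\le K^2$ and $(Y,Z)\eqd(Y,-Z)$. For all real $y,z$,
\[ \tfrac12\bigl(\phi(y+z)+\phi(y-z)\bigr)\ge|y|+(\phi(z)-2|y|)_+-2y^2/\rho . \]
Indeed, for $|y|>\rho/2$ the right side is negative. For $|y|\le\rho/2$ the left side equals $|y|$ when $|z|\le|y|$ and is non-decreasing in $|z|$ after that. It is also at least $\phi(z)-|y|$, because $\phi$ is $1$-Lipschitz. Therefore
\begin{equation}\label{split}
\E\phi(L_a)\ge\E|Y|+\E(\phi(Z)-2|Y|)_+-2K^2/\rho .
\end{equation}
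In particular $\E|Y|\le C\rho^{0.01}$. On the other hand, conditioning on the signs gives
\begin{equation}\label{small}
\E|Y|\ge\E[R;R\le K]\,\E|S_a|\ge I-I_1 .
\end{equation}

It remains to bound the middle term of \eqref{split}. Let $X_j'$ be independent, with the law of $X$ conditioned on $R\le K$, and let $\nu=\E|\sum a_jX'_j|$. The variable $Y$ is distributed as this sum with each term deleted independently with probability $q$. By Jensen's inequality $\E|Y|\ge(1-q)\nu$, so $\nu\le C\rho^{0.01}\le M/2$. Given all the variables $X_j\ind\{R_j>K\}$, which determine $Z$, the variable $Y$ is distributed as a fixed subseries of $\sum a_jX_j'$. Its conditional absolute mean is thus at most $\nu$. Using Jensen's inequality again, we get
\begin{equation}\label{mid}
\E(\phi(Z)-2|Y|)_+\ge\E(\phi(Z)-2\nu)_+\ge(1-2\nu/M)\,\E[\phi(Z);|Z|\ge M].
\end{equation}
The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ implies
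\[ \phi(x)=\frac2\pi\int_0^\infty(1-\cos tx)(1-\cos t\rho)\,\frac{dt}{t^2}. \]
Let $\psi(x)$ be the same expression with the integral taken over $(0,1/Q)$. Then $\phi-3Q\le\psi\le\phi$ and $\psi(x)\le x^2/Q$, whence
\begin{equation}\label{psi}
\E[\phi(Z);|Z|\ge M]\ge\E\psi(Z)-M^2/Q .
\end{equation}
Fix $t$ and put
\[ w_j=\E[1-\cos(ta_jR);R>K],\qquad w=\E[1-\cos(tRS_a);R>K]. \]
All these numbers lie in $[0,2q]\subset[0,1]$. Also $w\le\sum w_j$, because $1-\prod c_j\le\sum(1-c_j)$ for $c_j\in[-1,1]$. Consequently
\[ 1-\E\cos tZ=1-\prod(1-w_j)\ge1-e^{-w}\ge(1-q)w . \]
Integration in $t$ gives
\[ \E\psi(Z)\ge(1-q)\,\E[\psi(RS_a);R>K]\ge(1-q)I_1-3Qq . \]
Combining this with \eqref{split}--\eqref{psi}, we find
\[ -D_\rho(a)\le(2\nu/M+q)I+3Qq+M^2/Q+2K^2/\rho\le C\rho^{-0.08}.\qedhere \]
\end{proof}

The last step of the following proof replaces the summands one at a time, as in the comparison of symmetric sums with sums of signs in \cite{FHJSZ}. It uses the function familiar from Hanner's inequality \cite{H}. We take it at the exponent $\frac12$, where it is only piecewise concave. The first moment is used to keep the argument within one piece.

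\begin{proof}[Proof of Theorem \ref{th1}]
If $X\eqd c\eps_1$, both sides of \eqref{main} are symmetric and their absolute values are distributed as $cW$. Conversely, let $X$ be a symmetric solution, and suppose that $R$ is not a.s.\ constant. By \eqref{tail} and Lemma \ref{l2}, $\E R^p<\infty$ for all $p<1$. In particular,
\begin{equation}\label{half}
\E|L|^{1/2}=\E W^{1/2}\,\E R^{1/2}<\infty .
\end{equation}
Below, ``almost all $a$'' refers to the law of $A$.

\emph{Step 1: the first moments.} By \eqref{main}, $\E D_\rho(A)=0$. By \eqref{tail},
\[ \E\min(\rho,\|A\|^{1+\delta}\rho^{-\delta})=(1+\delta)\rho^{-\delta}\int_0^\rho x^\delta\,\p[\|A\|>x]\,dx\to0 \]
as $\rho\to\infty$. Lemma \ref{l3} and Fatou's lemma, applied along integer $\rho$, now show that
\begin{equation}\label{liminf}
\liminf_{\rho\to\infty}D_\rho(a)=0\quad\text{for almost all }a .
\end{equation}
Choose an admissible $a$ with at least two nonzero terms for which \eqref{liminf} holds and $\E|L_a|^{1/2}<\infty$. Let $a'$ be obtained from $a$ by replacing one nonzero term $a_i$ with $0$. Then $\E|L_{a'}|^{1/2}<\infty$. Since $\phi$ is $1$-Lipschitz, and concave on $[0,\infty)$,
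\[ \phi\bigl(\min(|y|,|z|)\bigr)\le\phi(y)+\phi(z)-\tfrac12\bigl(\phi(y+z)+\phi(y-z)\bigr)\le2|yz|^{1/2}. \]
Apply the upper bound to $(a_iX_i,L_{a'})$ and the lower bound to $(a_iR,RS_{a'})$. This gives
\[ D_\rho(a)\ge D_\rho(a')+\E\phi\bigl(R\min(|a_i|,|S_{a'}|)\bigr)-2\,\E|a_iX|^{1/2}\,\E|L_{a'}|^{1/2}. \]
If $\E R=\infty$, the right side tends to infinity, by Lemma \ref{l3} and monotone convergence. This contradicts \eqref{liminf}. So $\mu=\E R$ is finite, and \eqref{liminf} says that
\begin{equation}\label{first}
\E|L_a|=\mu\,\E|S_a|\quad\text{for almost all }a .
\end{equation}

\emph{Step 2: the sign of $L_a$.} Fix an admissible $a$ satisfying \eqref{first}. Let $\zeta=1$ if $S_a\ge0$, and $\zeta=-1$ otherwise. By $(*)$, the conditional mean of $L_a$ given the signs is $\mu S_a$. Hence $\E[\zeta L_a]=\mu\E|S_a|=\E|L_a|$, that is, $\zeta L_a\ge0$ a.s. Condition on the signs and on $R_1,\dots,R_N$. We find that, for almost all sequences of signs and all $N$,
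\[ \zeta\Bigl(\sum_{j\le N}a_j\eps_jr_j+\mu\sum_{j>N}a_j\eps_j\Bigr)\ge0 \]
for all $r_j$ in the support of $R$. By linearity this holds for all $r_j$ in the convex hull $J$ of the support. The positive number $m=(\E\sqrt R)^2$ belongs to $J$. Taking $r_j=m$ for $k<j\le N$ and letting $N\to\infty$, we get
\begin{equation}\label{sign}
\zeta\Bigl(\sum_{j\le k}a_j\eps_jr_j+m\sum_{j>k}a_j\eps_j\Bigr)\ge0\qquad(k\ge1,\ r_1,\dots,r_k\in J).
\end{equation}

\emph{Step 3: the moments of order $\frac12$.} Put
\[ T_k=\sum_{j\le k}a_jX_j+m\sum_{j>k}a_j\eps_j,\qquad Y_k=T_k-a_kX_k . \]
Then $T_0=mS_a$, $T_k\to L_a$ a.s., and $T_{k-1}=Y_k+a_k\eps_km$. The variable $Y_k$ is independent of $(\eps_k,R_k)$. By \eqref{sign}, almost surely neither of the functions $r\mapsto Y_k\pm a_kr$ changes sign on $J$. So either $|a_k|r\le|Y_k|$ on all of $J$, or $|a_k|r\ge|Y_k|$ on all of $J$.

For $y,b>0$ the function
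\[ g(x)=\tfrac12\bigl(|y+bx^2|^{1/2}+|y-bx^2|^{1/2}\bigr),\qquad x\ge0, \]
satisfies
\[ g''(x)=\tfrac12by\bigl(|y+bx^2|^{-3/2}-|y-bx^2|^{-3/2}\bigr)<0\qquad(x>0,\ bx^2\ne y). \]
It is therefore strictly concave on each of the intervals $\{bx^2\le y\}$ and $\{bx^2\ge y\}$. If $yb=0$, it is affine. Take $y=|Y_k|$ and $b=|a_k|$. The variable $\sqrt{R_k}$ stays in one of the two intervals, and its mean is $\sqrt m$. Jensen's inequality, applied conditionally on $Y_k$, gives
\[ \E|T_k|^{1/2}\le\E|T_{k-1}|^{1/2}. \]
This is strict when $a_k\ne0$ and $\p[Y_k\ne0]>0$. If $a$ has at least two nonzero terms, the index of the first of them is such a $k$. By Fatou's lemma,
\[ \E|L_a|^{1/2}\le\E R^{1/2}\,\E|S_a|^{1/2} \]
for almost all $a$, with strict inequality on a set of positive probability. Integration with respect to the law of $A$ contradicts \eqref{half}.
\end{proof}

\section{Sharpness of the tail condition}\label{sec2}

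Here we show that $o(1/x)$ in \eqref{tail} cannot be replaced by $O(1/x)$, even for forms with two positive coefficients. The failure is not confined to one special distribution.

\begin{thm}\label{th2}
Let $X$ be symmetric, and let $|X|$ take finitely many values, all positive and at least two in number. There is a random pair $A=(A_1,A_2)$ of positive numbers such that $\p[\|A\|>x]=O(1/x)$ and
\[ A_1X_1+A_2X_2\ \eqd\ |A_1\eps_1+A_2\eps_2|\,X . \]
\end{thm}

We mix two pairs of coefficients whose errors have opposite signs. The smoothing which makes the mixing weights positive is a continuous analogue of a classical device of Poincar\'e and P\'olya: a polynomial positive on $[0,\infty)$ acquires positive coefficients on multiplication by a high power of $1+x$ (see \cite[Section 2.24]{HLP}).

\begin{proof}
We keep the notation $R=|X|$, $X_j=\eps_jR_j$. Let $d$ be the least distance between two values of $R$. Let $\eta>0$ satisfy $\eta\max R<\min R$ and $\eta\max R\le d/4$, and put
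\[ a=(1,1+\eta),\qquad b=(1,\eta). \]
For $c\in\{a,b\}$ the variables $L_c$ and $RS_c$ take finitely many values, none of them zero. So
\[ k_c(x)=\p[\log|L_c|>x]-\p[\log|RS_c|>x] \]
is bounded and has compact support. Write $\widehat k(s)=\int e^{sx}k(x)\,dx$ and $\lambda_s(y)=\int_1^yz^{s-1}dz$. Then
\[ \widehat k_c(s)=\E\lambda_s(|L_c|)-\E\lambda_s(|R_1S_c|). \]

Consider first the pair $a$. On the event $R_1=R_2$ we have $L_a=R_1S_a$. Hence
\begin{align*}
2\widehat k_a(s)={}&\E\bigl[\lambda_s(R_1+(1+\eta)R_2)-\lambda_s((2+\eta)R_1);\,R_1\ne R_2\bigr]\\
&+\E\bigl[\lambda_s(|R_1-(1+\eta)R_2|)-\lambda_s(\eta R_1);\,R_1\ne R_2\bigr].
\end{align*}
The second term is at least $\p[R_1\ne R_2]\int_{d/4}^{3d/4}z^{s-1}dz$. As $\eta\to0$, the first tends, uniformly in $s\in[0,1]$, to
\[ \E\bigl[\lambda_s(R_1+R_2)-\tfrac12\lambda_s(2R_1)-\tfrac12\lambda_s(2R_2)\bigr], \]
which is non-negative because $\lambda_s$ is concave. We may thus fix $\eta$ so that $\widehat k_a>0$ on $[0,1]$.

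For the pair $b$, the binomial series gives $-\widehat k_b(s)=(1-s)B(s)$ on $[0,1]$, where
\[ B(s)=\sum_{n\ge1}\frac{\eta^{2n}}{(2n)!}\Bigl(\prod_{i=2}^{2n-1}(i-s)\Bigr)\bigl(\E R^{s-2n}\,\E R^{2n}-\E R^s\bigr). \]
The series converges uniformly. Its terms are positive, since $r^{s-2n}$ decreases, $r^{2n}$ increases and $R$ is not constant. As $\widehat k_b(1)=0$, the absolutely continuous function
\[ \ell(x)=-e^{-x}\int_{-\infty}^xe^yk_b(y)\,dy \]
has compact support. It satisfies $\ell+\ell'=-k_b$ almost everywhere, and so $\widehat\ell=B>0$ on $[0,1]$.

For a natural number $N$ define
\[ g(x)=\frac{e^{x/N}}{(1+e^{x/N})^{N+1}},\qquad g_1(x)=g(x)+g'(x)=\frac{(1+1/N)\,e^{x/N}}{(1+e^{x/N})^{N+2}} . \]
For $F\in\{g,g_1\}$, the function $s_F=-F'/F$ takes values in $[-1/N,1+1/N]$, and $|s_F'|\le1/N$. Thus $F(x-y)/F(x)=\exp\bigl(s_F(x)y+O(y^2/N)\bigr)$. For a fixed bounded function $k$ with compact support, it follows that
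\[ (F*k)(x)=F(x)\bigl(\widehat k(s_F(x))+O(1/N)\bigr) \]
uniformly in $x$. Hence, for a sufficiently large $N$, both functions
\[ p_a=g_1*\ell=-g*k_b,\qquad p_b=g*k_a \]
are positive and at most $Cg$. By construction,
\begin{equation}\label{cancel}
p_a*k_a+p_b*k_b=0 .
\end{equation}

The function $g$ is integrable, so we can multiply $p_a$ and $p_b$ by a common constant to make $\int(p_a+p_b)=1$. Let $A=e^xa$ with probability $p_a(x)\,dx$, and $A=e^xb$ with probability $p_b(x)\,dx$. The bound $g(x)\le e^{-x}$ gives $\p[\|A\|>x]=O(1/x)$. The left side of \eqref{cancel} at a point $z$ equals $\p[\log|L|>z]-\p[\log|WX|>z]$, with $W$ as in \eqref{Wsign}. So $|L|\eqd|WX|$. Both $L$ and $WX$ are symmetric, and therefore $L\eqd WX$.
\end{proof}

\section{Characterization without symmetry}\label{sec3}

We now drop the symmetry of $X$ and return to a general multiplier satisfying \eqref{W}. The choice $W=\|A\|$ leads to the normal distribution. It has been studied by P\'olya \cite{P}, by Laha and Lukacs \cite{LL} and, for random coefficients, by Avksent'ev \cite{Av} and by Bagyan and Richards \cite{BR}. Recursions for moments are standard in such problems; see \cite{BR,KS}. They are applied there to distributions assumed to have all moments, whereas below the existence of moments is derived from the equation.

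\begin{thm}\label{th3}
Let $A_j\ge0$ for all $j$, and let $W\ge0$ satisfy \eqref{W}. Nothing is assumed about the distribution of $X$.
\begin{itemize}
\item[(i)] If $\E\|A\|^4<\infty$, every solution of \eqref{main} has $\E X=0$ and $\E X^4<\infty$. If, in addition, $W$ is given by \eqref{Wsign}, then $X$ is a solution if and only if $X\eqd c\,\eps_1$ for some $c\ge0$.
\item[(ii)] If all moments of $\|A\|$ are finite, every solution is symmetric and satisfies $\E X^{2k}\le(2k-1)!!\,(\E X^2)^k<\infty$ for all $k\ge1$. Up to a scale factor, there is at most one distribution of a nonzero solution.
\end{itemize}
\end{thm}

For non-random coefficients, (ii) applies to every $W\ge0$ with $\E W^2=\sum A_j^2$. It does not assert that a nonzero solution exists.

\begin{proof}
Let $X$ be a solution, not a.s.\ zero, and write $m_n=\E X^n$.

(i) By Lemma \ref{l2}, $\E|X|^p<\infty$ for all $p<2$. Hence $L\eqd WX$ is integrable, and $(*)$ gives $\E L_a=\lim_N m_1\sum_{j\le N}a_j$ for almost all $a$. If $m_1\ne0$, we get
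\[ \E\sum A_j=\E W\le\E\|A\|<\infty . \]
This is impossible, since $\sum A_j\ge\|A\|$, with strict inequality when two terms are nonzero. So $m_1=0$.

Suppose that $\E|X|^p<\infty$ for some $p\in(1,2]$. Then $|1-f(s)|\le C|s|^p$ and $h(t)\le Ct^p$, while $u(s)/s^2$ is bounded away from zero for small $s\ne0$. As $h$ and $\kappa$ are bounded, both are at most $Ct^{2p-2}$, and so is $\omega$. Lemma \ref{l1} gives
\[ \E\min(1,t^4X^4)\le Ct^{3p-2}. \]
With $p=3/2$ this shows that $\E X^2<\infty$. We may then take $p=2$, divide by $t^4$ and let $t\to0$ to obtain $m_4<\infty$.

Now let $W$ be given by \eqref{Wsign}. We have
\[ \E L_a^4=m_4\sum a_j^4+3m_2^2\Bigl(\|a\|^4-\sum a_j^4\Bigr), \]
and the same formula with $m_4=m_2=1$ gives $\E S_a^4$. Equating the fourth moments in \eqref{main}, we find
\[ (m_4-m_2^2)\,\E\Bigl[\|A\|^4-\sum A_j^4\Bigr]=0 . \]
The second factor is positive. So $|X|$ is constant, and $m_1=0$ gives $X\eqd c\eps_1$. The converse was checked in Theorem \ref{th1}.

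(ii) We first prove by induction that all moments are finite. Let $m_{2k}<\infty$ for some $k\ge2$, and for $r>0$ put
\[ \chi(x)=\frac{x^{2k+2}}{1+x^2/r}\le rx^{2k}. \]
This is a convex function of $x^2$, and $\chi(cx)\le c^{2k}\chi(x)$ for $0\le c\le1$. Also $|\chi'(x)|\le C|x|^{2k+1}$ and $|\chi''(x)|\le Cx^{2k}$. Here and below $C$ does not depend on $r$. Taylor's formula, applied at whichever of $y,z$ is larger in absolute value, gives
\[ \chi(y+z)\le\chi(y)+\chi(z)+\chi'(y)z+y\chi'(z)+C(y^{2k}z^2+y^2z^{2k}). \]
Take for $y$ a partial sum of $L_a$ and for $z$ the next term. The terms with $\chi'$ are integrable and have mean zero. By the Marcinkiewicz--Zygmund and Minkowski inequalities, the moment of order $2k$ of any partial sum is at most $C\|a\|^{2k}$. Summing over the terms and using Fatou's lemma, we get
\[ \E\chi(L_a)\le\sum_j\E\chi(a_jX)+C\|a\|^{2k+2}\le\gamma(a)\,\E\chi(\|a\|X)+C\|a\|^{2k+2}, \]
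where $\gamma(a)=\sum(a_j/\|a\|)^{2k}\le1$ and $\gamma(0)=1$. By \eqref{main}, \eqref{W} and Jensen's inequality, $\E\chi(L)\ge\E\chi(\|A\|X)$, and the last expectation is finite. Therefore
\[ \E\bigl[(1-\gamma(A))\,\chi(\|A\|X)\bigr]\le C . \]
Since $\gamma(A)<1$ with positive probability, letting $r\to\infty$ gives $m_{2k+2}<\infty$.

Normalize $X$ so that $m_2=1$. The series $L_a$ converges in every $L^n$, and for $n\ge3$
\[ \E L_a^n=m_n\sum a_j^n+P_n(a;m). \]
Here $P_n(a;m)$ is a linear combination of products $m_{n_1}\cdots m_{n_i}$ with $i\ge2$, all $n_l\ge2$ and $n_1+\dots+n_i=n$. Its coefficients depend only on $a$ and lie between $0$ and $C_n\|a\|^n$. From $\E W^n\,\E|X|^n=\E|L|^n<\infty$ we see that $\E W^n<\infty$. So \eqref{main} yields
\begin{equation}\label{rec}
m_n\Bigl(\E W^n-\E\sum A_j^n\Bigr)=\E P_n(A;m),
\end{equation}
and by \eqref{W}
\[ \E W^n\ge\E\|A\|^n>\E\sum A_j^n . \]
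Thus \eqref{rec} determines all the moments, and by induction the odd ones vanish. The moments $g_n$ of the standard normal distribution satisfy
\[ g_n\Bigl(\|a\|^n-\sum a_j^n\Bigr)=P_n(a;g). \]
Comparison with \eqref{rec} gives, again by induction, $m_{2k}\le g_{2k}=(2k-1)!!$. By Carleman's criterion the moments determine the distribution of $X$. It is therefore unique, and it coincides with that of $-X$.
\end{proof}

The condition $A_j\ge0$ cannot simply be omitted. If $A_1=1$, $A_2$ is a random sign and the other terms vanish, then $X\equiv1$ is a solution for the multiplier \eqref{Wsign}. We do not know whether the exponent $4$ in the characterization (i) can be lowered.

\section{Characterization of the uniform and related distributions}\label{sec4}

Random signs are uniformly distributed on the unit sphere of $\R^1$. Other dimensions lead to the random walks studied by Kingman \cite{Ki}, and Theorem \ref{th3} turns the identity behind them into a characterization.

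\begin{thm}\label{th4}
Let $A_j\ge0$, and let all moments of $\|A\|$ be finite. Let $U_1,U_2,\dots$ be independent, uniformly distributed on the unit sphere of $\R^d$, $d\ge2$, and independent of $A$. Let $W$ be the length of $\sum A_jU_j$. A random variable $X$, not a.s.\ zero, is a solution of \eqref{main} if and only if, for some $c>0$, it has a density proportional to $(c^2-x^2)^{(d-3)/2}$ on $(-c,c)$.
\end{thm}

\begin{proof}
The $U_j$ are independent and centred, so \eqref{W} holds. The distribution of $\sum A_jU_j$ is invariant under rotations. It is therefore that of $WU$, where $U$ is uniform on the sphere and independent of $W$. Hence the first coordinate of $cU$ is a solution, and it has the stated density. By Theorem \ref{th3}(ii) there are no other nonzero solutions.
\end{proof}

The dimensions $2$, $3$ and $4$ give the arcsine, uniform and semicircle distributions. For example, let $d=3$ and $A=(\frac12,\frac12,0,\dots)$. Then $W^2$ is uniform on $(0,1)$. So, with $V$ uniform on $(0,1)$ and independent of $X$, a nonzero $X$ satisfies
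\[ \tfrac12(X_1+X_2)\eqd\sqrt V\,X \]
if and only if it is uniform on an interval $(-c,c)$. The characterization of the uniform distribution in \cite[Theorem 3.1]{K19} uses other forms, and it assumes symmetry and a finite third moment.

\section{Characterization on groups}\label{sec5}

Finally, we extend Theorem \ref{th1} to the groups considered by Feldman. His Theorem 4.2 in \cite{F} is the case $A=(1,1,0,\dots)$.

\begin{thm}\label{th5}
Let $\Gamma$ be a second countable locally compact Abelian group without nonzero compact subgroups. Let the $A_j$ be integer-valued and satisfy \eqref{tail}, and let $W$ be given by \eqref{Wsign}. A symmetric $\Gamma$-valued random variable $X$ satisfies \eqref{main} if and only if $X\eqd\eps_1x$ for some $x\in\Gamma$.
\end{thm}

\begin{proof}
Only finitely many $A_j$ are nonzero, because $\|A\|<\infty$. For $X\eqd\eps_1x$, both sides of \eqref{main} are distributed as $(\sum A_j\eps_j)x$.

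For the converse, recall that every locally compact Abelian group is of the form $\R^n\times\Gamma_0$, where $\Gamma_0$ has a compact open subgroup \cite[(24.30)]{HR}. In our case $\Gamma_0$ is discrete, countable and torsion-free, so it embeds in a rational vector space of countable dimension. Hence countably many continuous homomorphisms $\xi_i:\Gamma\to\R$ separate the points of $\Gamma$. The variables $\xi_i(X)$ and $\xi_i(X)+\xi_j(X)$ are symmetric real solutions of \eqref{main}. By Theorem \ref{th1} their squares are a.s.\ constant, and so are all the products $\xi_i(X)\xi_j(X)$. These products determine the sequence $(\xi_i(X))$ up to a common sign. Thus $X\in\{x,-x\}$ a.s.\ for some $x$, and symmetry completes the proof.
\end{proof}

\end{document}
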